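# However Loud the Noise: Minimax Adaptive Experimental Design Under Unknown Heteroscedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding where to measure is a basic task in dose finding, online experimentation and system benchmarking. The best allocation depends on the noise variances, which are usually unknown and may differ by orders of magnitude. We determine the cost of not knowing them, for $K$ design points whose variances are linear in $d$ known features. For Gaussian noise and $d\le K\le 2^d$, learning every variance to relative error $\epsilon$ with confidence $1-\delta$ takes $\Theta(d\log(K/\delta)/\epsilon^2)$ measurements. Building on this, we give a policy, HR-Design, that wastes $O(\sqrt{dT\log K})$ of its $T$ measurements relative to the known-variance optimum, for every standard design criterion. This rate is minimax optimal. Neither bound involves the ratio of the largest variance to the smallest. In particular, we close the gap between $T^{-5/4}$ and $T^{-3/2}$ for online A-optimal design.

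## 1 Introduction

Many experiments divide a limited budget among a list of settings. A clinical study chooses how many patients receive each dose. An online platform chooses how much traffic each page layout gets. A cloud provider chooses which machine configurations to benchmark. Each wants to fit a regression model as accurately as possible, and the theory of optimal design (Pukelsheim, 1993) says how to do so.

In these applications the noise level changes with the setting. A measurement carries information in inverse proportion to its variance, so a good allocation requires knowing each variance up to a small *relative* error. The variances must be learned from the same budget. The quietest settings are the most valuable, and they are also where an additive error bound says the least.

Existing results leave two questions open.

The first concerns the variance ratio $\kappa=\sigma^2_{\max}/\sigma^2_{\min}$. For variances that are quadratic in a $p$-dimensional regressor, Weltz et al. (2023) spend on the order of $\kappa^2p^2\log(K/\delta)$ measurements to reach constant relative accuracy. This cost is largest exactly when adapting to the variances helps most. Measuring every point separately avoids $\kappa$ but costs at least $K$. Can both costs be avoided?

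The second concerns the rate. For online A-optimal design with more points than dimensions, Fontaine et al. (2021) prove an excess loss of $\widetilde O(T^{-5/4})$ and a lower bound of $\Omega(T^{-3/2})$. Which exponent is correct?

We answer both questions using an idea from the work of Hsieh et al. (2019) on bandits with reneging. They treat the variance as a second linear model, fit it to squared residuals, and attach a confidence width $\|x\|_{V^{-1}}$ to each fitted variance. Their widths are scaled by the largest variance. We weight the regression so that its widths need no such scale. Comparing each width with its own fitted value then tells us where to measure next.

**Contributions.**

1. We learn all variances to relative error $\epsilon$ from $O(d\log(K/\delta)/\epsilon^2)$ measurements, whatever $\kappa$ is (Theorem 1). This holds for noise with bounded kurtosis and bounded standardized density. Without a density, $\epsilon^{-2}$ becomes $\epsilon^{-2}+\log d$.
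2. We give one policy for the A-, D-, E- and G-criteria, and all other information functions, with regret $O(\sqrt{dT\log K})$ (Theorem 2). For the A-criterion its excess loss is $O(T^{-3/2})$, with no $\log T$ factor (Corollary 1).
3. We prove matching lower bounds on instances with $\kappa\le2$ (Theorem 3). An unbounded variance ratio therefore costs only a constant factor in measurements. It does require many rounds of adaptivity (Theorem 4).

## 2 Related Work

**Adaptive allocation with unrelated variances.** Antos et al. (2010), Carpentier et al. (2011) and Aznag et al. (2023) estimate $K$ separate means. Fontaine et al. (2021) extend the problem to linear regression and obtain a fast rate when the design points form a basis. In those cases the optimal allocation is a smooth function of the variances. With redundant points it can jump, and the learner must also discover which points to leave out. Our policy covers this case and needs no smoothness of the criterion.

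**Design with a variance model.** Chaudhuri et al. (2017) study active regression with a rank-one quadratic variance. Weltz et al. (2023) and Mukherjee et al. (2024) allow a general quadratic form. These two are the closest to our work, and we differ from them in two ways. They estimate the variances in a preliminary stage with an additive error guarantee, whereas we sample adaptively and control relative error. Their bounds also depend on the extreme variances, and ours do not.

**Heteroscedastic bandits.** Kirschner and Krause (2018) assume that the noise level is known. Hsieh et al. (2019) learn it in order to maximize user lifetime. Ezer et al. (2026) and Zhao et al. (2026) give variance-dependent guarantees for finding high-reward actions. Our objective is the information gathered about the regression parameter.

**Borrowed tools.** Doubling the weights of unresolved points follows Clarkson (1995). The leave-one-out leverage argument is from Cohen et al. (2015). Weights estimated from a few replicates were analyzed asymptotically by Carroll and Cline (1988). Our phases combine the log-determinant barrier of Foster et al. (2020), an epoch analysis in the style of Simchi-Levi and Xu (2022), and the median-of-means device. The lower bounds use Assouad's method on independent groups, as in Chu et al. (2011), and a direct-sum argument in the spirit of Feige et al. (1994).

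## 3 Problem Formulation

There are $K$ design points. Point $i$ has a known regressor $x_i\in\mathbb R^p$ and a known variance feature $z_i\in\mathbb R^d$. Measuring it returns

$$r=\theta_*^\top x_i+\varepsilon,\qquad \mathbb E\varepsilon=0,\qquad \mathbb E\varepsilon^2=s_i:=\phi_*^\top z_i>0, \tag{1}$$

where $\theta_*$ and $\phi_*$ are unknown. The noise is drawn afresh each time, from a law that depends only on $i$.

We assume that the $x_i$ span $\mathbb R^p$, that $p\le d$, and that $2\le d\le K$. The $z_i$ need not span $\mathbb R^d$, so the last two conditions can be arranged by passing to their span and padding with zeros. We assume no bounds on the features, the parameters or the variances. Three special cases are:

* unrelated variances, with $z_i=e_i$ and $d=K$ (Fontaine et al., 2021);
* affine variances, with $z_i=(1,x_i)$ (Hsieh et al., 2019);
* quadratic variances $s_i=x_i^\top\Sigma_*x_i$, with $d=p(p+1)/2$ (Weltz et al., 2023).

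Throughout, $\mathbb E\varepsilon^4\le Bs_i^2$ for a known $B\ge1$. We call the noise *regular* if, in addition, $\varepsilon/\sqrt{s_i}$ has a density bounded by $B$. Gaussian noise is regular with $B=3$. Put $\chi=1$ if the noise is known to be regular, and $\chi=\log(ed)$ otherwise. The letter $C$ denotes constants that depend only on $B$, and $c$ denotes positive absolute constants.

A *pair* consists of two measurements $r,r'$ at one point. Their squared residuals about their average sum to $q=(r-r')^2/2$, which does not involve $\theta_*$. It satisfies

$$\mathbb Eq=s_i,\qquad \operatorname{Var}q=\tfrac12(\mathbb E\varepsilon^4+s_i^2)\le Bs_i^2. \tag{2}$$

A procedure with a fixed budget is *$(\epsilon,\delta)$-accurate* if, for every admissible parameter, its outputs satisfy $|\bar s_i-s_i|\le\epsilon s_i$ for all $i$ with probability at least $1-\delta$.

A *criterion* is a function $\Phi\ge0$ on positive semidefinite $p\times p$ matrices that is concave, upper semicontinuous, nondecreasing in the Loewner order, homogeneous of degree one, and positive on positive definite matrices. Such a function is superadditive. Examples are $1/\operatorname{tr}M^{-1}$ (A), $(\det M)^{1/p}$ (D), $\lambda_{\min}(M)$ (E) and $1/\max_i x_i^\top M^{-1}x_i$ (G).

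A policy picks points $i_1,\dots,i_T$ sequentially. Define

$$M_T=\sum_{t=1}^T\frac{x_{i_t}x_{i_t}^\top}{s_{i_t}},\qquad \Phi_*=\max_{\pi}\Phi\Big(\sum_i\pi_i\frac{x_ix_i^\top}{s_i}\Big),$$

where $\pi$ ranges over probability vectors. Then $\Phi(M_T)\le T\Phi_*$. The regret is the expected number of wasted measurements,

$$\mathrm{Regret}_T=T-\mathbb E\,\Phi(M_T)/\Phi_*. \tag{3}$$

## 4 Algorithms and Results

We first learn the variances and then turn to the allocation.

### 4.1 Scale-Free Heteroscedastic Regression

#### 4.1.1 Weighted Regression of Squared Residuals

Fix $0<\epsilon,\delta\le1/2$. Let $m=200d$ and $n_0=\lceil C_1/\epsilon^2\rceil$, with $C_1$ from Lemma 2. Let $k_0=10$ for regular noise and $k_0=\lceil8(B+1)\log(200m)\rceil$ otherwise.

Given points $i_1,\dots,i_m$, take $k_0+n_0$ pairs at each. At $i_j$, the *pilot* $\tilde s_j$ is the average of the first $k_0$ values of $q$, replaced by $1$ if that average is zero. Let $\bar q_j$ be the average of the other $n_0$ values. With $V^+$ denoting the pseudoinverse, set

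$$V=\sum_{j=1}^m\frac{z_{i_j}z_{i_j}^\top}{\tilde s_j^2},\qquad \hat s_i=z_i^\top V^+\sum_{j=1}^m\frac{z_{i_j}\bar q_j}{\tilde s_j^2},\qquad w_i=\sqrt{z_i^\top V^+z_i}. \tag{4}$$

If $z_i$ is outside the range of $V$, we put $w_i=\infty$ instead.

Point $i$ is *certified* if $w_i\le200\hat s_i$. It is *covered* if $|\hat s_i-s_i|\le\epsilon w_i/1000$. The learner can check certification but not coverage.

> **Algorithm 1: Reweighted variance regression**
>
> 1. Give every point weight $1$. Let $R$ be the smallest odd integer that is at least $8\log(2K/\delta)$.
> 2. In each of $R$ rounds:
>    * draw $i_1,\dots,i_m$ independently, with probabilities proportional to the weights;
>    * take the measurements and compute (4);
>    * double the weight of every point that is not certified.
> 3. For each $i$, output the median $\bar s_i$ of its $R$ values $\hat s_i$.

#### 4.1.2 Relative Confidence Bounds

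**Theorem 1.** *Algorithm 1 is $(\epsilon,\delta)$-accurate and takes at most $Cd(\epsilon^{-2}+\chi)\log(K/\delta)$ measurements.*

The proof rests on three lemmas. When pilots have constant size, some of them are far too small, and those points receive too much weight. The first lemma shows that this costs only a constant factor, in any dimension.

**Lemma 1.** *Let $y_1,\dots,y_m$ be fixed vectors and let $z\neq0$ lie in their span. Let $\omega_1,\dots,\omega_m$ be independent positive random variables. Put $V=\sum_j\omega_jy_jy_j^\top$ and*

$$\alpha_j=\frac{\omega_j(z^\top V^+y_j)^2}{z^\top V^+z}.$$

*Then $\sum_j\alpha_j=1$ and*

$$\mathbb E\sum_j\omega_j\alpha_j\le\max_j\frac{\mathbb E\max(\omega_j^2,1)}{\mathbb E\min(\omega_j,1/\omega_j)}.$$

The reason is that rescaling one weight by $t$ changes its share $\alpha_j$ by a factor between $t$ and $1/t$. Appendix A.1 has the proof. The lemma yields coverage.

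**Lemma 2.** *There is $C_1=C_1(B)$ such that, for any fixed $i_1,\dots,i_m$, each point is covered with probability at least $0.99$.*

This is proved in Appendix A.2. The third lemma, proved in Appendix A.3, says that most widths are comparable to the variance being estimated.

**Lemma 3.** *If $i_1,\dots,i_m$ are independent draws from a distribution $\mu$, then $\mathbb E\,\mu\{i:w_i>100s_i\}\le0.03$.*

*Proof of Theorem 1.* The algorithm takes $2mR(k_0+n_0)$ measurements, which is within the stated bound.

A covered point with $w_i\le100s_i$ has $\hat s_i\ge s_i/2$, so it is certified. By Lemmas 2 and 3, the expected fraction of weight on uncertified points is therefore at most $0.04$ in every round, given the past. The expected final total weight is at most $K(1.04)^R$.

A point that is uncertified in at least $R/4$ rounds ends with weight at least $2^{R/4}$. By Markov's inequality, such a point exists with probability at most

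$$K(1.04\cdot2^{-1/4})^R\le K(7/8)^R\le\delta/2 .$$

Let $F_i$ count the rounds in which $i$ is not covered. Lemma 2 gives $\mathbb E2^{F_i}\le1.01^R$. By Markov's inequality and a union bound, $\max_iF_i\ge R/4$ also has probability at most $\delta/2$.

Outside these two events, every point is both covered and certified in more than half of the rounds. In such a round $|\hat s_i-s_i|\le\epsilon\hat s_i/5$, which implies $|\hat s_i-s_i|\le\epsilon s_i$. The median then satisfies the same bound. ∎

**Remark 1.** With $\epsilon=1/2$ we obtain $s_i\le2\bar s_i\le3s_i$. Algorithm 1 can therefore precede any method that needs the variances only up to a constant factor. The best-arm and level-set algorithms of Weltz et al. (2023) are of this kind. Their preliminary cost of order $\kappa^2p^2\log(K/\delta)$ falls to $O(p^2\chi\log(K/\delta))$.

### 4.2 Heteroscedastic Design Policy

Running Algorithm 1 to high accuracy and then committing to a design would give regret of order $T^{2/3}$. To do better, we run it only to constant accuracy. We then refine the variances with measurements that are themselves nearly optimal.

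Let $\bar s$ be the output of Algorithm 1 with $\epsilon=1/2$ and $\delta=T^{-3}$, with any nonpositive entry replaced by $1$. Put

$$u_i=z_i/\bar s_i,\qquad \rho_i=s_i/\bar s_i=\phi_*^\top u_i .$$

The event $\mathcal E=\{\rho\in[1/2,2]^K\}$ has probability at least $1-T^{-3}$.

#### 4.2.1 An Oracle Design

For $v\in\mathbb R_+^K$, let $g(v)=\Phi(\sum_iv_ix_ix_i^\top/\bar s_i)$. Let $\bar\Phi$ be the maximum of $g$ over probability vectors, and define

$$\mathcal V=\{v\in\mathbb R^K_+:\ g(v)\ge\bar\Phi,\ \|v\|_1\le4\}.$$

This compact convex set is known to the learner. A vector $v$ specifies how much precision to buy at each point, and $\rho_i$ is the unknown price of one unit. The oracle's problem is linear in these prices.

**Lemma 4.** *On $\mathcal E$, we have $c_*:=\min_{v\in\mathcal V}\langle v,\rho\rangle=\bar\Phi/\Phi_*\in[1/2,2]$.*

*Proof.* Let $v\in\mathcal V$. The fractional allocation $(v_i\rho_i)_i$ has total mass $\langle v,\rho\rangle$ and true criterion value $g(v)$. Hence $\langle v,\rho\rangle\Phi_*\ge\bar\Phi$.

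If $\pi^*$ attains $\Phi_*$, then $v^*_i=(\bar\Phi/\Phi_*)\pi_i^*/\rho_i$ satisfies $g(v^*)=\bar\Phi$ and $\langle v^*,\rho\rangle=\bar\Phi/\Phi_*$. Monotonicity and homogeneity give $\bar\Phi/\Phi_*\in[1/2,2]$. Thus $\|v^*\|_1\le4$ and $v^*\in\mathcal V$. ∎

#### 4.2.2 The HR-Design Policy

We use the following rounding theorem.

**Lemma 5** (Allen-Zhu et al., 2021). *There is an absolute constant $C_0\ge1$ with the following property. Let $y_1,\dots,y_K\in\mathbb R^D$, let $\pi$ be a probability vector, let $0<\eta\le1/2$, and let $n\ge C_0D/\eta^2$ be an integer. One can compute in polynomial time nonnegative integers $N_i$ with sum $n$ such that*

$$\sum_iN_iy_iy_i^\top\succeq(1-\eta)\,n\sum_i\pi_iy_iy_i^\top.$$

Let $A(v)=\sum_iv_iu_iu_i^\top$, viewed as an operator on the span of the $u_i$. Adding the uniform distribution to a probability vector that attains $\bar\Phi$ gives a strictly positive element of $\mathcal V$. So $A(v)$ is invertible for some $v\in\mathcal V$.

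Let $\Lambda$ be the smallest odd integer that is at least $\log_2K+3$. Let $n_1=\lceil8C_0d\rceil$ and $\eta_k=2^{-(k+1)/2}$. Let $T_0\le Cd\chi\log(KT)$ be the number of measurements in step 1 below. Split the remaining budget as

$$\Big\lfloor\frac{T-T_0}{2\Lambda}\Big\rfloor=n_1'+\dots+n_H',$$

where $n_k'=2^{k-1}n_1$ for $k<H$ and $2^{H-1}n_1\le n_H'<3\cdot2^{H-1}n_1$. Then $n_k'\ge2C_0d/\eta_k^2$ for every $k$. If $T<2(T_0+2\Lambda n_1)$, the policy may act arbitrarily.

> **Algorithm 2: HR-Design**
>
> 1. Measure once at each of $p$ points with linearly independent regressors. Run Algorithm 1 to obtain $\bar s$. Set $U_{0,i}=2$ for all $i$.
> 2. In phase $k=1,\dots,H$:
>    * Choose $v_k\in\mathcal V$ to minimize $\langle v,U_{k-1}\rangle-\frac{\eta_k}{d}\log\det A(v)$.
>    * Put $c_k=\langle v_k,U_{k-1}\rangle$ and $\pi_i=v_{k,i}U_{k-1,i}/c_k$.
>    * Obtain counts $N_i$ from Lemma 5, applied to $\pi$, $\eta_k$, $n_k'$ and the stacked vectors $\big(x_i/\sqrt{\bar s_iU_{k-1,i}},\,u_i\big)\in\mathbb R^{p+d}$.
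>    * Repeat $\Lambda$ times: take $N_i$ pairs at every point $i$, and regress the values $q/\bar s_i$ on $u_i$ by least squares.
>    * Let $\hat\rho_{k,i}$ be the median of the $\Lambda$ fitted values at $u_i$. Let $b_{k,i}=\frac{\eta_k}{4d}u_i^\top A(v_k)^{-1}u_i$.
>    * Let $U_{k,i}$ be $\hat\rho_{k,i}+b_{k,i}$, clipped to $[1/2,2]$.
> 3. Spend the leftover measurements, fewer than $2\Lambda$, arbitrarily.

The vector $U_k$ is almost an upper confidence bound for $\rho$.

**Lemma 6.** *Condition on an outcome of step 1 in $\mathcal E$. There are random variables $\zeta_k\ge0$ with $\mathbb E\zeta_k\le C\eta_k$ such that, for all $k\ge1$ and all $i$,*

$$-\zeta_k\le U_{k,i}-\rho_i\le2b_{k,i}+\zeta_k .$$

Appendix A.4 gives the proof.

**Remark 2.** The bonus $b_{k,i}$ is proportional to the *square* of the usual confidence width. This makes the possible shortfall $\zeta_k$ the same at every point. That matters for the E- and G-criteria, where one undersampled point can spoil the whole design.

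### 4.3 Regret Analysis

Write $\Gamma_T=\sqrt{dT\log K}+d\chi\log(KT)$.

**Theorem 2.** *For every criterion, HR-Design has $\mathrm{Regret}_T\le C\Gamma_T$. For regular noise,*

$$\mathrm{Regret}_T\le C\min\{T,\sqrt{dT\log K}\}.$$

The proof, in Appendix A.5, tracks how much $U_k$ overprices the oracle's vector $v^*$. A large overprice in one phase does not persist, because the barrier forces enough measurements to halve it in the next.

For the A-criterion, the oracle's mean squared error is $L_*/T$, where $L_*=1/\Phi_*$. Let $L_0$ be the trace of the inverse information matrix of the first $p$ measurements.

**Corollary 1.** *For the A-criterion and $T\ge Cd\chi\log(KT)$,*

$$\mathbb E\operatorname{tr}M_T^{-1}-\frac{L_*}{T}\le\frac{CL_*\Gamma_T}{T^2}+\frac{L_0}{T^3}=O(T^{-3/2}).$$

*There is also an estimator, computed without the variances, such that*

$$\mathbb E\big[\|\hat\theta-\theta_*\|_2^2\mid\mathcal E\big]\le \frac{L_*}{T}+\frac{CL_*\Gamma_T}{T^2}.$$

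See Appendix A.6. Taking $z_i=e_i$ shows that the exponent left open by Fontaine et al. (2021) is $3/2$.

**Remark 3.** Only step 1 uses $B$. For unrelated variances and sub-Gaussian noise, $\bar s_i$ can instead be the average of $\lceil\sqrt T\rceil$ pairs at point $i$. Then $\mathcal E$ fails with probability exponentially small in $\sqrt T$. The same proof gives the rate $T^{-3/2}$ with no knowledge of the noise parameters.

## 5 Lower Bounds

In this section the noise is Gaussian and $\theta_*=0$ is known.

**Theorem 3.** *Let $2\le d\le K\le2^d$.*

*(a) For $\epsilon\le1/30$ and $\delta\le1/10$, there are features for which every $(\epsilon,\delta)$-accurate procedure needs at least $cd\log(K/\delta)/\epsilon^2$ measurements.*

*(b) For every $T$, there are features and a criterion, either A or E, for which every policy has $\mathrm{Regret}_T\ge c\min\{T,\sqrt{dT\log K}\}$ at some $\phi_*$. For the A-criterion alone, this holds with $\log(2K/d)$ in place of $\log K$.*

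*All variances in these instances lie in $[1,2]$.*

The proof is in Appendix A.7. Thus Theorems 1 and 2 are sharp up to constants.

Algorithm 1 chooses its measurements in $O(\log(K/\delta))$ batches. The next result, proved in Appendix A.8, shows that no fixed number of batches can replace it.

**Theorem 4.** *Let $d=3$ and $K=W^Q$ for integers $W\ge3$ and $Q\ge1$. There are features for which every $(1/2,1/4)$-accurate procedure that chooses its measurements in $Q$ batches needs at least $K^{1/Q}/5$ measurements.*

In particular, a budget of $O(\log K)$ requires $\Omega(\log K/\log\log K)$ batches.

## 6 Concluding Remarks

With adaptive sampling, variances of arbitrary spread are no harder to learn than variances within a factor of two. Three refinements remain open. First, we do not know whether the extra $\log d$ is needed for noise without a bounded density. Second, for the A-criterion alone, our bounds match when $K\ge d^{1+\Omega(1)}$ but differ by up to $\sqrt{\log d}$ when $K$ is close to $d$. Third, the upper bounds hold for every $K$, but we claim tightness only for $K\le2^d$. The results are theoretical, and we have not optimized the constants.

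## A Appendix

### A.1 Proof of Lemma 1

Work in the span of the $y_j$, where $V$ is invertible. The identity $\sum_j\alpha_j=1$ follows from $V^{-1}VV^{-1}=V^{-1}$.

Fix $j$ and all other weights, and write $\alpha_j(t)$ for the share when $\omega_j=t$. Let $V_1$ be the value of $V$ at $t=1$, and put

$$f=z^\top V_1^{-1}z,\qquad \beta=z^\top V_1^{-1}y_j,\qquad h=y_j^\top V_1^{-1}y_j,\qquad h'=h-\beta^2/f .$$

Cauchy–Schwarz and $V_1\succeq y_jy_j^\top$ give $0\le h'\le h\le1$. By the Sherman–Morrison formula,

$$z^\top V^{-1}y_j=\frac{\beta}{1+(t-1)h},\qquad z^\top V^{-1}z=f\,\frac{1+(t-1)h'}{1+(t-1)h}.$$

Therefore

$$\alpha_j(t)=\alpha_j(1)\,\frac{t}{(1+(t-1)h)(1+(t-1)h')}.$$

Both factors in the denominator lie between $1$ and $t$, so

$$\min(t,1/t)\,\alpha_j(1)\le\alpha_j(t)\le\max(t,1/t)\,\alpha_j(1).$$

Since $\alpha_j(1)$ is independent of $\omega_j$,

$$\mathbb E[\omega_j\alpha_j]\le\mathbb E\max(\omega_j^2,1)\,\mathbb E\alpha_j(1),\qquad \mathbb E\alpha_j\ge\mathbb E\min(\omega_j,1/\omega_j)\,\mathbb E\alpha_j(1).$$

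Combine these inequalities and sum over $j$. ∎

### A.2 Proof of Lemma 2

If $w_i=\infty$, the point is covered. Otherwise $z_i$ lies in the span of the sampled features, and $z_i\ne0$ because $s_i>0$. Use the notation of Lemma 1 with

$$z=z_i,\qquad y_j=z_{i_j}/s_{i_j},\qquad \omega_j=(s_{i_j}/\tilde s_j)^2 .$$

Given the pilots, $\hat s_i$ has mean $z_i^\top V^+V\phi_*=s_i$. By (2), its variance is at most

$$\frac B{n_0}\sum_j\omega_j^2(z_i^\top V^+y_j)^2=\frac{Bw_i^2}{n_0}\sum_j\omega_j\alpha_j .$$

Chebyshev's inequality gives

$$\mathbb P(i\text{ is not covered}\mid\text{pilots})\le\frac{10^6B}{C_1}\sum_j\omega_j\alpha_j. \tag{5}$$

*Regular noise.* At a point of variance $s$, the density bound gives $\mathbb P(q\le ts)\le2B\sqrt{2t}$. An average of ten nonnegative terms is at most $ts$ only if each term is at most $10ts$. Hence $\mathbb P(\tilde s_j\le ts)\le Ct^5$, and so $\mathbb E\omega_j^2=\mathbb E(s/\tilde s_j)^4\le C$.

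Also $\mathbb E\omega_j^{-1/2}=1$. By Markov's inequality, $\omega_j\in[1/C,C]$ with probability at least $1/2$, for a suitable $C$. Lemma 1 now gives $\mathbb E\sum_j\omega_j\alpha_j\le C$. Take expectations in (5) and choose $C_1$ large.

*General noise.* For an average $\bar Y$ of $k_0$ independent copies of $Y\ge0$, Chernoff's method and $e^{-y}\le1-y+y^2/2$ give

$$\mathbb P(\bar Y\le\mathbb EY-t)\le\exp\big(-k_0t^2/(2\mathbb EY^2)\big).$$

Since $\mathbb Eq^2\le(B+1)s^2$, a pilot average is at most $s/2$ with probability at most $1/(200m)$. So all $\omega_j\le4$, except with probability $1/200$. In that case $\sum_j\omega_j\alpha_j\le4$, and (5) is at most $1/200$ for large $C_1$. ∎

### A.3 Proof of Lemma 3

For the analysis only, draw one more point $i_0\sim\mu$ with its own pilot $\tilde s_0$. The vectors $y_j=z_{i_j}/\tilde s_j$, $0\le j\le m$, are independent and identically distributed. Their leverages

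$$h_j=y_j^\top\Big(\sum_{l=0}^my_ly_l^\top\Big)^+y_j$$

are nonnegative and sum to at most $d$. By symmetry, $\mathbb Eh_0\le d/(m+1)<1/200$.

Put $t=w_{i_0}^2/\tilde s_0^2$. If $t<\infty$, the Sherman–Morrison formula gives $h_0=t/(1+t)$. If $t=\infty$, then $y_0$ is outside the span of the other vectors and $h_0=1$. Thus

$$\mathbb P(w_{i_0}>\tilde s_0)\le\mathbb P(h_0>1/2)\le0.01.$$

The pilot average is unbiased, so it exceeds $100s_{i_0}$ with probability at most $0.01$. By Appendix A.2, it vanishes with probability at most $0.01$. Altogether $\mathbb P(w_{i_0}>100s_{i_0})\le0.03$. ∎

### A.4 Proof of Lemma 6

Condition on the history before phase $k$. We have $c_k\le8$ and $U_{k-1,i}\ge1/2$, so $\pi_i\ge v_{k,i}/16$. The lower right block of the rounding guarantee gives

$$\sum_iN_iu_iu_i^\top\succeq\frac{n_k'}{32}A(v_k).$$

A response $q/\bar s_i$ has mean $\phi_*^\top u_i$ and variance at most $4B$. Each of the $\Lambda$ independent fitted values at $u_i$ is therefore unbiased for $\rho_i$. Since $n_k'\ge2d/\eta_k^2$, its variance is at most

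$$\frac{128B}{n_k'}\,u_i^\top A(v_k)^{-1}u_i\le256B\eta_kb_{k,i}.$$

Let $\xi=\max_i|\hat\rho_{k,i}-\rho_i|/\sqrt{256B\eta_kb_{k,i}}$. A median errs by more than a given amount only if at least half of the fitted values do. By Chebyshev's inequality and a union bound, for $t\ge4$,

$$\mathbb P(\xi>t)\le K2^\Lambda t^{-\Lambda}\le(4/t)^3 .$$

Integrating gives $\mathbb E\xi^2\le48$.

Set $\zeta_k=64B\eta_k\xi^2$. The arithmetic–geometric mean inequality gives $|\hat\rho_{k,i}-\rho_i|\le b_{k,i}+\zeta_k$. This proves the claim before clipping. As $\rho_i\in[1/2,2]$, clipping moves the value toward $\rho_i$ without passing it. ∎

### A.5 Proof of Theorem 2

If $T<2(T_0+2\Lambda n_1)$, then $\mathrm{Regret}_T\le T\le C\Gamma_T$. Assume otherwise. In Steps 1 and 2 we condition on an outcome of the algorithm's step 1 in $\mathcal E$. Put $\zeta_0=0$, so that $U_{k,i}\ge\rho_i-\zeta_k$ also holds for $k=0$.

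*Step 1: the overprice of the oracle's vector.* Let $a_k=(\langle v^*,U_k\rangle-c_*)_+$, so that $a_0\le8$. First-order optimality of $v_k$ in the direction $v^*-v_k$ gives

$$\frac{\eta_k}{d}\Big(\operatorname{tr}\big(A(v_k)^{-1}A(v^*)\big)-d\Big)\le\langle v^*-v_k,U_{k-1}\rangle .$$

By the definition of $b_k$, this implies

$$c_k+4\langle v^*,b_k\rangle\le c_*+a_{k-1}+\eta_k. \tag{6}$$

Every vector in $\mathcal V$ has $\ell_1$-norm at most $4$. Lemmas 4 and 6 therefore give

$$c_k\ge c_*-4\zeta_{k-1},\qquad a_k\le2\langle v^*,b_k\rangle+4\zeta_k .$$

Combining these with (6),

$$a_k\le\tfrac12a_{k-1}+\tfrac12\eta_k+2\zeta_{k-1}+4\zeta_k .$$

Since $\eta_{k-1}=\sqrt2\,\eta_k$, we get $\mathbb Ea_k/\eta_k\le2^{-1/2}\,\mathbb Ea_{k-1}/\eta_{k-1}+C$. Hence $\mathbb Ea_k\le C\eta_k$ for all $k\ge0$.

*Step 2: the information gathered in a phase.* Phase $k$ takes $T_k=2\Lambda n_k'$ measurements. The upper left block of the rounding guarantee gives

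$$\widetilde M_k:=2\Lambda\sum_i\frac{N_ix_ix_i^\top}{\bar s_iU_{k-1,i}}\succeq\frac{(1-\eta_k)T_k}{c_k}\sum_i\frac{v_{k,i}x_ix_i^\top}{\bar s_i}.$$

Let $\beta_k=\max_i\rho_i/U_{k-1,i}$. The true information matrix of the phase dominates $\widetilde M_k/\beta_k$. Since $g(v_k)\ge\bar\Phi=c_*\Phi_*$,

$$\Phi(\widetilde M_k/\beta_k)\ge\frac{T_k\Phi_*}{G_k},\qquad G_k:=\beta_k\cdot\frac{c_k}{c_*}\cdot\frac1{1-\eta_k}. \tag{7}$$

The three factors of $G_k$ are at most $4$, $16$ and $2$. By Lemma 6 and (6), they are also at most

$$1+2\zeta_{k-1},\qquad 1+2(a_{k-1}+\eta_k),\qquad 1+2\eta_k,$$

respectively. It follows that $G_k\le1+C(\zeta_{k-1}+a_{k-1}+\eta_k)$, and hence

$$\mathbb EG_k\le1+C\eta_k. \tag{8}$$

*Step 3: summation.* Since $2^{H-1}n_1\le T/(2\Lambda)$,

$$\sum_kT_k\eta_k\le C\Lambda n_12^{H/2}\le C\sqrt{dT\log K}. \tag{9}$$

Jensen's inequality and (8) give $\mathbb E[1/G_k\mid\mathcal E]\ge1-C\eta_k$. Superadditivity of $\Phi$ and (7) now yield

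$$\mathrm{Regret}_T\le T_0+2\Lambda+C\sum_kT_k\eta_k+T\,\mathbb P(\mathcal E^c)\le C\Gamma_T .$$

Finally, let $\chi=1$. If $T\ge d\log K$, then $d\le K$ gives

$$d\log(KT)\le2d\log K+d\log(T/d)\le C\sqrt{dT\log K}.$$

If $T<d\log K$, the bound $\mathrm{Regret}_T\le T$ suffices. ∎

### A.6 Proof of Corollary 1

Let $T'=\sum_kT_k$. Then $T'\ge T/2$ and $T-T'\le C\Gamma_T$. On $\mathcal E$, (7) and Cauchy–Schwarz give

$$\operatorname{tr}M_T^{-1}\le\frac{L_*}{\sum_kT_k/G_k}\le\frac{L_*}{T'^2}\sum_kT_kG_k. \tag{10}$$

By (8) and (9), the conditional expectation of the right side is at most $L_*/T+CL_*\Gamma_T/T^2$. Off $\mathcal E$ we have $\operatorname{tr}M_T^{-1}\le L_0$. This proves the first claim.

Let $\hat\theta_k$ be the least squares estimator from phase $k$ with weights $1/(\bar s_iU_{k-1,i})$. Given the earlier phases, it is unbiased with covariance at most $\beta_k\widetilde M_k^{-1}$. On $\mathcal E$, (7) bounds the trace of this matrix by $L_*G_k/T_k$.

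Put $\hat\theta=\sum_k(T_k/T')\hat\theta_k$. The errors $\hat\theta_k-\theta_*$ are martingale differences, so the cross terms vanish. Given $\mathcal E$, the mean squared error is thus at most the conditional expectation of the right side of (10). ∎

### A.7 Proof of Theorem 3

For $s,s'\ge1$ we have $\mathrm{KL}\big(\mathcal N(0,s)\,\|\,\mathcal N(0,s')\big)\le(s-s')^2/4$. We use two families of instances, each with a parameter $\Delta\in(0,1]$. Features are padded with zeros, and points are duplicated, to reach exactly $d$ and $K$.

**Cubes.** Let $h=\min\{\lfloor\log_2(2K/d)\rfloor,\lfloor d/2\rfloor\}$ and $p=\lfloor d/(2h)\rfloor$. Then

$$1+ph\le d,\qquad p2^h\le K,\qquad ph^2\ge cd\log(2K/d).$$

The points are the pairs $(j,a)$ with $j\le p$ and $a\in\{\pm1\}^h$. They have $x_{j,a}=e_j$ and $z_{j,a}=(1,e_j\otimes a)$. Draw $\sigma_1,\dots,\sigma_p$ independently and uniformly from $\{\pm1\}^h$. Let

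$$s_{j,a}=1+\Delta\,D(a,\sigma_j),$$

where $D(a,\sigma)=(1-\langle a,\sigma\rangle/h)/2$ is the normalized Hamming distance. These variances are linear in $z_{j,a}$.

Let $N_j$ count the measurements in group $j$. Flipping one bit of $\sigma_j$ changes the law of the history by KL divergence at most $\mathbb E_\sigma[N_j]\Delta^2/(4h^2)$. Apply Pinsker's inequality, average over $\sigma$ and over all bits, and use Jensen's inequality. Whenever $T\Delta^2\le2ph^2$, every estimator satisfies

$$\mathbb E\,\frac1p\sum_jD(\hat\sigma_j,\sigma_j)\ge\frac12\Big(1-\sqrt{\frac{T\Delta^2}{8ph^2}}\Big)\ge\frac14. \tag{11}$$

*For (a),* take $\Delta=30\epsilon$ and $\hat\sigma_j=\arg\min_a\bar s_{j,a}$. When the outputs are accurate, $s_{j,\hat\sigma_j}\le(1+\epsilon)/(1-\epsilon)\le1+3\epsilon$, so $D(\hat\sigma_j,\sigma_j)\le1/10$. The left side of (11) is then at most $1/10+\delta<1/4$. Hence

$$T\ge cd\log(2K/d)/\epsilon^2. \tag{12}$$

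*For (b),* use the A-criterion, for which $\Phi_*=1/p^2$. Let $D_j$ and $f_j$ be the averages of $D(a,\sigma_j)$ and $1/s_{j,a}$ over the measurements in group $j$. Then $f_j\le1-\Delta D_j/2$. If all $N_j>0$, Cauchy–Schwarz and Jensen's inequality give

$$T\operatorname{tr}M_T^{-1}=T\sum_j\frac1{N_jf_j}\ge\Big(\sum_jf_j^{-1/2}\Big)^2\ge\frac{p^3}{\sum_jf_j}.$$

Therefore

$$\frac{\Phi(M_T)}{T\Phi_*}\le1-\frac{\Delta}{2p}\sum_jD_j .$$

If some $N_j=0$, define $D_j$ using a fixed vertex. The inequality still holds, because its left side is zero.

Apply (11) with $\hat\sigma_j$ equal to the vertex of a uniformly chosen measurement in group $j$, or the fixed vertex if there is none. With $\Delta=\min\{1,\sqrt{2ph^2/T}\}$, the regret averaged over $\sigma$ is at least

$$T\Delta/8\ge c\min\{T,\sqrt{dT\log(2K/d)}\}. \tag{13}$$

**A basis.** Let $x_i=z_i=e_i$ and $s_i=1+\Delta\sigma_i$ for $i\le d$, with $\sigma$ uniform on $\{0,1\}^d$. Consider any rule that names a set $J$ and guesses $\sigma_i$ for all $i\in J$. Say that it *succeeds* if $|J|\ge d/8$ and all its guesses are right. We claim that

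$$\mathbb P(\text{failure})\ge\tfrac14\min\{1,y\},\qquad y=\tfrac d8\exp(-32-4T\Delta^2/d). \tag{14}$$

Let $\ell_i$ be the log-likelihood ratio of $\sigma_i=1$ to $\sigma_i=0$, computed from the $N_i$ outcomes at point $i$. The likelihood factorizes. So, given the history, the bits are independent with log-odds $\ell_i$.

The variable $\ell_i'=(2\sigma_i-1)\ell_i$ satisfies $\mathbb E\ell_i'\le\Delta^2\mathbb EN_i/4$ and $\mathbb Ee^{-\ell_i'}=1$. Using $|t|\le t+2e^{-t}$, we obtain

$$\mathbb E\sum_i|\ell_i|\le T\Delta^2/4+2d.$$

With probability at least $1/2$, the sum is at most twice this bound. In that case Jensen's inequality gives $\sum_{i\in J}e^{-|\ell_i|}\ge y$ whenever $|J|\ge d/8$. The conditional probability of success is then at most

$$\prod_{i\in J}(1+e^{-|\ell_i|})^{-1}\le\frac1{1+y}.$$

This proves (14).

*For (a),* take $\Delta=3\epsilon$. Accurate outputs determine every bit, so (14) forces $y\le4\delta$. This gives

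$$T\ge\frac{d\,(\log(d/\delta)-36)}{36\epsilon^2}.$$

Since $\log(K/\delta)\le\log(2K/d)+\log(d/\delta)$, the larger of this bound and (12) proves (a).

*For (b),* use the E-criterion, for which $\Phi(M_T)=\min_iN_i/s_i$ and $\Phi_*=1/\sum_is_i$. Let $J=\{i:N_i\le(1+0.1\Delta)T/d\}$, and guess $0$ on $J$. Suppose that $\sum_i\sigma_i\le0.6d$ and $\Phi(M_T)\ge(1-0.1\Delta)T\Phi_*$. Then

$$N_i\ge\frac{(1-0.1\Delta)s_i}{1+0.6\Delta}\cdot\frac Td\quad\text{for all }i .$$

If $\sigma_i=1$, the right side exceeds $(1+0.1\Delta)T/d$, so all guesses are right. For every $i$ the right side is at least $(1-0.7\Delta)T/d$. As $\sum_iN_i=T$, this forces $|J|\ge d/8$. So the rule succeeds.

Take $\Delta=\min\{1,\sqrt{d\log d/(8T)}\}$. For $d$ above an absolute constant $d_0$, we have $y\ge1$ and $\mathbb P(\sum_i\sigma_i>0.6d)\le1/8$. By (14), $\Phi(M_T)<(1-0.1\Delta)T\Phi_*$ with probability at least $1/8$. The regret averaged over $\sigma$ is therefore at least $T\Delta/80$.

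The larger of this bound and (13) proves (b) for $d>d_0$. For $d\le d_0$, (13) suffices. ∎

### A.8 Proof of Theorem 4

Index the points by words $i\in\{1,\dots,W\}^Q$. For a small $\tau>0$, put $t_i=\sum_{l=1}^Qi_l\tau^l$ and $z_i=(1,t_i,t_i^2)$. Draw a word $J$ and a number $\gamma\in\{\tau^{2Q+1},4\tau^{2Q+1}\}$ independently and uniformly. Let

$$s_i=(t_i-t_J)^2+\gamma,$$

which is linear in $z_i$. No number is within relative error $1/2$ of both possible values of $s_J=\gamma$.

We may assume $T\le W$. If $i$ first differs from $J$ at position $l$, then $s_i/\big((i_l-J_l)^2\tau^{2l}\big)\to1$ as $\tau\to0$. Fix $\tau$ so small that replacing every $s_i$, $i\ne J$, by this leading term changes the law of one outcome by at most $1/(20W)$ in total variation. The law of the whole history then changes by at most $1/20$.

Call a measurement in batch $l$ *lucky* if its word shares its first $l$ letters with $J$. Consider a simulated run that uses the leading terms and answers every lucky measurement with $0$.

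In this run, the answers up to batch $l$ depend on $(J,\gamma)$ only through $J_1,\dots,J_l$. The words chosen in batch $l$ are therefore independent of $J_l$. Hence a lucky measurement occurs with probability at most $T/W$. If none occurs, the simulated run agrees with the run that uses the leading terms.

The simulated run is independent of $\gamma$ given $J$, so its estimate of $s_J$ is accurate with probability at most $1/2$. It follows that

$$\tfrac34\le\tfrac12+\tfrac TW+\tfrac1{20},$$

which gives $T\ge W/5$. ∎
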